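\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ab}{\overline{\mathcal{A}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{The attainable sets of controlled backward systems: inverse curvature
flows and an isoperimetric inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by which laws the set of initial values of a controlled backward
stochastic differential equation in $\R^n$ can move as the horizon grows. The
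coefficient is deterministic and Lipschitz, the control set is compact, and the
terminal value is chosen in a compact convex set. A smooth, positive, strictly
parabolic normal speed can be realized on every compact range of its arguments
if and only if it is convex in the second fundamental form. For continuously
differentiable coefficients the condition is strict convexity. Speeds that
depend only on the principal radii are classified globally, with the exact
Lipschitz constant and number of Brownian motions. The inverse mean curvature
flow of smooth uniformly convex hypersurfaces is produced by one equation without
control, but for $n\geq3$ by no differentiable one. Finally, if the speed depends
only on the radii and the relative growth rate of a ball does not increase with
its radius, then balls minimize the volume of the attainable set among terminal
sets of given volume.

\medskip
\textbf{Keywords.} Backward stochastic differential equation, strict control,
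relaxed control, attainable set, inverse curvature flow, isoperimetric inequality.

\medskip
\textbf{AMS Subject Classification.} 93E20, 60H10, 53E10, 52A40.
\end{abstract}

\section{Introduction}

This paper concerns the initial values $y_0$ of a controlled backward stochastic
differential equation (BSDE)
\[
\left\{
\begin{array}{l}
dy_t=b(t,y_t,z_t,v_t)\,dt+z_t\,dW_t,\\
y_T=\xi,
\end{array}
\right.
\]
where $y$ takes values in $\R^n$, $n\geq2$, and $W$ is a $d$-dimensional Brownian
motion. The control $v$ takes values in a compact set $U$, which need not be
convex.

Bahlali \cite{Ba} studied the minimization, over strict and over relaxed
controls, of the cost
\[
\E\Big[g(y_0)+\int_0^T h(t,y_t,z_t,v_t)\,dt\Big].
\]
He adjoins to the state a scalar BSDE with coefficient $h$, and the cost becomes
a function of the initial value of the enlarged state. This value is not random.
So the reduced problem is to minimize a function over a subset of Euclidean
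space, the \emph{attainable set}. The maximum principle gives information on
single points of this set. Our question is about the whole set: \emph{by which
geometric laws can it move as the horizon grows, and what do the hypotheses of
\cite{Ba} impose on these laws?}

We work with deterministic data. The coefficient $b$ is not random, and $\xi$ may
be any random variable with values in a fixed compact convex set $K$, possibly a
point. Curvature appears even without control. In $\R^2=\mathbb{C}$, take $d=1$
and $b=-\sqrt2\,iz$. Then $y_0=e^T\,\E[e^{i\sqrt2W_T}\xi]$, so the support
function of the attainable set, as a function of the angle, solves
$\partial_T\sigma=\sigma''+\sigma$. The boundary moves outward with a speed equal
to its radius of curvature.

Optimality conditions for backward systems with nonconvex control domain go back
to Dokuchaev and Zhou \cite{DZ}. Ji and Zhou \cite{JZ} use the terminal value as
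a control. Buckdahn, Quincampoix and R\u{a}\c{s}canu \cite{BQR} characterized the
closed sets that are invariant under a BSDE and showed that they are convex.
Karnam, Ma and Zhang \cite{KMZ} described the attainable set as the zero set of a
dual value function, and Sannikov \cite{Sa} found a curvature equation for a
related planar set in game theory. The work closest to ours is that of
\.{I}\c{s}eri and Zhang \cite{IZ}. In a more general Markovian setting, they show
that the closed attainable set is convex and that, when smooth, it is the unique
classical solution of a set-valued Hamilton--Jacobi--Bellman equation. Formula
(\ref{V2}) below is a special case of their equation. These works go from the
system to the set. We treat the inverse problem.

Stochastic representations of geometric flows were found by Buckdahn,
Cardaliaguet and Quincampoix \cite{BCQ} and by Soner and Touzi \cite{ST}. The
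paper \cite{ST} represents smooth flows, including the inverse mean curvature
flow, by stochastic target problems, and we owe to it the idea of writing a speed
as an extremum over tangential diffusions. In a target problem the diffusion
coefficient is picked from a family designed for the flow. In a BSDE the process
$z$ cannot be constrained, and every terminal value has a solution. This produces
the restrictions found below.

Our first result (Theorem \ref{general}) concerns smooth, positive, strictly
parabolic speeds, which may depend on time, position and normal. Such a speed is
realized on every compact range of its arguments if and only if $d\geq n-1$ and,
as a function of the second fundamental form, it is
\begin{itemize}
\item convex, for Lipschitz coefficients;
\item strictly convex, for continuously differentiable coefficients, as in the
strict model of \cite{Ba};
\item convex with positive definite Hessian, for coefficients whose derivatives
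are Lipschitz in $z$, as in the relaxed model of \cite{Ba}.
\end{itemize}

Our second result (Theorems \ref{lip} and \ref{smooth}) is global. It lists all
the speeds depending only on the principal radii that a single system can realize,
for given $d$ and a given Lipschitz constant. Under the hypotheses of the relaxed
model we list those that do not vanish at zero radii. In that case the convexity
is with respect to the curvatures of a parallel hypersurface.

We give two applications. The inverse mean curvature flow of any smooth uniformly
convex hypersurface bounds the attainable set of one explicit Lipschitz BSDE
without control. For $n\geq3$, no coefficient differentiable in $z$ realizes this
law (Theorem \ref{imcf}). The second application is an isoperimetric inequality
(Theorem \ref{isop}). Suppose that the speed depends only on the radii and, if
$n\geq3$, that the speed of a sphere divided by its radius is nonincreasing. Then,
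among convex terminal sets of given volume, balls have the attainable set of least
volume. For $b=v$ on the unit sphere this is the classical isoperimetric
inequality for parallel sets.

Section 2 contains the definitions and assumptions. Section 3 is preparatory: it
derives the speed of the attainable set in terms of support functions. Section 4
treats general laws, Section 5 isotropic laws, and Section 6 the applications.

\medskip
We put $m=n-1$. Matrices carry the inner product
$\langle z,z'\rangle=\tr(z^\top z')$ and its norm. The closed unit ball of $\R^n$
is $B$, and $C$ is a constant that may change from line to line. The family
$\mathcal K$ of nonempty compact convex subsets of $\R^n$ carries the Hausdorff
distance, and $\sigma_K(p)=\max_{x\in K}p\cdot x$ is the support function of $K$.

\section{Formulation of the problem}

A \emph{system} consists of an integer $d\geq1$, a nonempty compact subset $U$ of
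a Euclidean space, and a map
$b:[0,T]\times\R^n\times\R^{n\times d}\times U\to\R^n$. The first of the following
assumptions is always made.
\begin{itemize}
\item[(A0)] $b$ is continuous, and
$|b(t,y,z,a)-b(t,y',z',a)|\leq L_0|y-y'|+L|z-z'|$.
\item[(A1)] In addition to (A0), $b$ is bounded and has continuous derivatives
$b_y,b_z$.
\item[(A2)] In addition to (A1), $b_y$ and $b_z$ are uniformly Lipschitz in $z$.
\end{itemize}
Assumption (A1) implies hypothesis (4) of \cite{Ba} on $b$. Apart from continuity
in $t$, (A2) is the combination of hypotheses (4) and (28) used there for relaxed
controls.

\begin{definition}
Let $0\leq s\leq t\leq T$ and $K\in\mathcal K$, and let
$(\mathcal F^s_u)_{u\geq s}$ be the augmented filtration of $W_\cdot-W_s$. An
admissible pair $(v,\xi)$ consists of a progressively measurable $U$-valued
process $v$ and an $\mathcal F^s_t$-measurable $K$-valued variable $\xi$. The
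attainable set $\A_{s,t}K\subset\R^n$ is the set of the values $y_s$, over all
admissible pairs, of the solutions of
\begin{equation}\label{bsde}
dy_u=b(u,y_u,z_u,v_u)\,du+z_u\,dW_u,\qquad y_t=\xi.
\end{equation}
Its closure is $\Ab_{s,t}K$. The set $\A^{\rm rel}_{s,t}K$ is defined in the same
way with relaxed controls, that is, with progressively measurable probability
measures $q_u$ on $U$ and the drift $\int_Ub(u,y_u,z_u,a)\,q_u(da)$.
\end{definition}

\begin{remark}
The free choice of $\xi$ does not take us outside the model of \cite{Ba}. On
$(T,T+1]$, let $dy=-v'dt+z\,dW$ and $y_{T+1}=0$, with a control $v'$ valued in
$K$. The possible values of $y_T$ are exactly the $\mathcal F^0_T$-measurable
$K$-valued variables.
\end{remark}

We use the standard estimate for Lipschitz BSDEs \cite{PP,BDH}. Let $(y',z')$ be a
square integrable solution of (\ref{bsde}) with terminal value $\xi'$ and an
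additional drift $e_u$. Then
\begin{equation}\label{est}
\E\Big[\sup_{[s,t]}|y-y'|^2+\int_s^t|z-z'|^2du\Big]
\leq C\,\E\Big[|\xi-\xi'|^2+\Big(\int_s^t|e_u|\,du\Big)^2\Big].
\end{equation}
When $e=0$, It\^o's formula gives
\begin{equation}\label{est2}
|y_s-y_s'|^2\leq e^{(2L_0+L^2)(t-s)}\,\E|\xi-\xi'|^2.
\end{equation}
By (\ref{est}), the attainable set is bounded, and $y_s$ is continuous in
$(v,\xi)$ for convergence in measure.

\section{The attainable set and its speed}

The convexity, the flow property and the verification principle of this section
have counterparts in \cite{BQR,KMZ,IZ}. We prove them in the form that we need.

\subsection{Preliminary results}

\begin{lemma}\label{convex}
The set $\Ab_{s,t}K$ is compact and convex. Its relative interior is contained in
$\A_{s,t}K$, and $\A_{s,t}K\subset\A^{\rm rel}_{s,t}K\subset\Ab_{s,t}K$.
\end{lemma}

\begin{proof}
We may take $s=0<t$. Let $x_0,\dots,x_k$ be attained by pairs $(v^i,\xi^i)$ with
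trajectories $y^i$. Fix $\varepsilon\in(0,t)$ and an
$\mathcal F^0_\varepsilon$-measurable variable $\zeta$, uniform on $(0,1)$. For a
probability vector $\lambda$, let $A_i$ be the event
$\{\sum_{j<i}\lambda_j\leq\zeta<\sum_{j\leq i}\lambda_j\}$. Use a constant control
up to time $\varepsilon$, and afterwards the pair $(v^i,\xi^i)$ on $A_i$. Then
$y_\varepsilon=\sum\mathbf 1_{A_i}y^i_\varepsilon$, so the initial value
$Y(\lambda)$ satisfies
\[
\Big|Y(\lambda)-\sum\lambda_ix_i\Big|
\leq\sum\E|y^i_\varepsilon-x_i|+C\sqrt\varepsilon .
\]
The right side tends to $0$ with $\varepsilon$, which proves convexity.

Let $x$ be in the relative interior. We can take for the $x_i$ the vertices of a
simplex that spans the affine hull of $\Ab_{0,t}K$ and contains a closed ball $D$
of this hull centered at $x$. Let $\lambda(w)$ be the barycentric coordinates of
$w$. For small $\varepsilon$, the continuous map $w\mapsto x+w-Y(\lambda(w))$ sends
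$D$ into itself. Brouwer's theorem gives a $w$ with $Y(\lambda(w))=x$.

Finally let $(y,z)$ be the trajectory of a relaxed pair $(q,\xi)$. The chattering
lemma \cite{ENJ} gives strict controls $v^j$ such that, almost surely,
$\int_0^r f(u,v^j_u)\,du\to\int_0^r\!\int f(u,a)\,q_u(da)\,du$ for every $r$ and
every bounded measurable $f$ continuous in $a$. (The pointwise convergence stated
in \cite[Lemma 10]{Ba} fails for oscillating controls, and we do not use it.) Put
\[
D^j_r=\int_0^r\Big[b(u,y_u,z_u,v^j_u)-\int_Ub(u,y_u,z_u,a)\,q_u(da)\Big]du.
\]
The integrand is bounded by $C(1+|y_u|+|z_u|)$. So $D^j_r\to0$ almost surely, by
truncation, and $\sup_{j,r}|D^j_r|$ is square integrable. The pair $(y+D^j,z)$
solves (\ref{bsde}) with control $v^j$, terminal value $\xi+D^j_t$ and an
additional drift bounded by $L_0|D^j_u|$. By (\ref{est}), the initial values for
$(v^j,\xi)$ tend to $y_0$.
\end{proof}

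Thus strict and relaxed controls attain the same set, up to relative boundary
points.

\begin{lemma}\label{flow}
Let $r\leq s\leq t$, $K,K'\in\mathcal K$ and $\varepsilon\geq0$.
\begin{enumerate}
\item $\Ab_{r,t}K=\Ab_{r,s}\,\Ab_{s,t}K$.
\item If $K\subset K'+\varepsilon B$, then
$\Ab_{s,t}K\subset\Ab_{s,t}K'+\varepsilon e^{(L_0+L^2/2)(t-s)}B$.
\item The map $s\mapsto\Ab_{s,t}K$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a pair on $[r,t]$ split if, on each set of some finite
$\mathcal F^r_s$-measurable partition, it agrees after time $s$ with a pair
admissible on $[s,t]$. Split pairs are dense for convergence in measure. To see
this, approximate $v$ by a step process and $v,\xi$ by finitely valued ones, and
use $\mathcal F^r_u=\mathcal F^r_s\vee\mathcal F^s_u$. For split pairs, the control
on $[r,s]$ is arbitrary and $y_s$ is an arbitrary simple
$\mathcal F^r_s$-measurable variable with values in $\A_{s,t}K$. Hence both sides
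of the first assertion are the closure of the set of $y_r$ given by split pairs.

For the second assertion, let $\xi'$ be the projection of $\xi$ on $K'$ and apply
(\ref{est2}). For the third, on $[r,s]$ we have $|y_r-\E\xi|\leq C\sqrt{s-r}$. So
$\Ab_{r,s}K'$ is within distance $C\sqrt{s-r}$ of $K'$, uniformly over bounded
families of sets $K'$. Now use the first assertion.
\end{proof}

\subsection{The normal speed}

Call $K\in\mathcal K$ \emph{regular} if $\sigma_K$ is $C^2$ away from the origin.
For a unit vector $\nu$, the point of $K$ with outer normal $\nu$ is then
$D\sigma_K(\nu)$. The symmetric matrix $R=D^2\sigma_K(\nu)$ satisfies $R\geq0$ and
$R\nu=0$, and its eigenvalues $r_1,\dots,r_m$ on $\nu^\perp$ are the principal
radii. For any $(\nu,R)$ with these properties, put
\begin{equation}\label{V1}
V_b(t,y,\nu,R)=\sup_{a\in U,\ \eta\in\R^{n\times d}}
\Big\{-\nu\cdot b(t,y,R\eta,a)-\tfrac12\langle\eta,R\eta\rangle\Big\}.
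\end{equation}
Call a matrix $z$ \emph{tangential} if $z^\top\nu=0$. When the radii are positive,
the inverse $S=R^{-1}$ on $\nu^\perp$ is the second fundamental form,
$H=\tr S$ is the mean curvature, and
\begin{equation}\label{V2}
V_b(t,y,\nu,R)=\max_{a\in U,\ z^\top\nu=0}
\Big\{-\nu\cdot b(t,y,z,a)-\tfrac12\langle z,Sz\rangle\Big\}.
\end{equation}

\begin{lemma}\label{eta}
Fix $(\nu,R)$. There is a Borel map $z\mapsto\eta=\eta(z)$ on $\R^{n\times d}$, with
$|\eta|\leq L$, such that for all $t,y,z,a$,
\begin{equation}\label{key}
-\nu\cdot b(t,y,z,a)-\langle\eta,z\rangle+\tfrac12\langle\eta,R\eta\rangle
\leq-\nu\cdot b(t,y,R\eta,a)-\tfrac12\langle\eta,R\eta\rangle .
\end{equation}
The supremum in (\ref{V1}) is attained with $|\eta|\leq L$, and $V_b$ is
continuous.
\end{lemma}

\begin{proof}
Let $\eta$ be the minimizer of least norm of
$\frac12\langle\eta,R\eta\rangle-\langle\eta,z\rangle$ on $\{|\eta|\leq L\}$. The
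first order condition reads $\langle\eta,z-R\eta\rangle=L|z-R\eta|$. With (A0) this
gives (\ref{key}). If $z=R\eta_0$, the left side of (\ref{key}) is at least
$-\nu\cdot b(t,y,R\eta_0,a)-\frac12\langle\eta_0,R\eta_0\rangle$. So the supremum
may be restricted to the compact set $U\times\{|\eta|\leq L\}$.
\end{proof}

\begin{lemma}\label{speed}
Let $\mathcal C$ be a family of regular sets whose support functions form a compact
subset of $C^2(\{\frac12\leq|p|\leq2\})$. As $\theta\downarrow0$,
\[
\sigma_{\Ab_{t,t+\theta}K}(\nu)=\sigma_K(\nu)
+\theta\,V_b\big(t,D\sigma_K(\nu),\nu,D^2\sigma_K(\nu)\big)+o(\theta),
\]
uniformly in $K\in\mathcal C$, $|\nu|=1$ and $t\in[0,T-\theta]$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_K$, $x=D\sigma(\nu)$ and $R=D^2\sigma(\nu)$, and set
$D\sigma(0)=x$. Integrals are over $[t,t+\theta]$, and all estimates are uniform.
There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that,
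for all $\pi\in\R^n$,
\begin{equation}\label{taylor}
\begin{aligned}
|\sigma(\nu+\pi)-\sigma(\nu)-x\cdot\pi-\tfrac12\pi\cdot R\pi|
&\leq\omega(|\pi|)\,|\pi|^2,\\
|D\sigma(\nu+\pi)-x-R\pi|&\leq\omega(|\pi|)\,|\pi|.
\end{aligned}
\end{equation}
If $\pi=\int\eta_u\,dW_u$ with $|\eta_u|\leq L$, then $\E|\pi|^4\leq C\theta^2$, and
so $\E[\omega(|\pi|)|\pi|^2]=o(\theta)$.

\emph{Lower bound.} Let $(a,\eta)$ attain $V_b(t,x,\nu,R)$, with $|\eta|\leq L$.
Take $v\equiv a$, $\pi=\eta(W_{t+\theta}-W_t)$ and $\xi=D\sigma(\nu+\pi)\in K$.
Since $\nu\cdot\xi=\sigma(\nu+\pi)-\pi\cdot\xi$, (\ref{taylor}) gives
\[
\E[\nu\cdot\xi]=\sigma(\nu)-\tfrac\theta2\langle\eta,R\eta\rangle+o(\theta),
\qquad \E|\xi-x-R\pi|^2=o(\theta).
\]
Apply (\ref{est}) with $y'_u=x+R\eta(W_u-W_t)$ and $z'=R\eta$. We get
$\E\int|z_u-R\eta|^2du=o(\theta)$ and $\E\sup|y_u-x|^2\leq C\theta$. Therefore
\[
\nu\cdot y_t=\E[\nu\cdot\xi]-\E\int\nu\cdot b(u,y_u,z_u,a)\,du
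=\sigma(\nu)+\theta V_b(t,x,\nu,R)+o(\theta).
\]

\emph{Upper bound.} It suffices to consider pairs with
$\nu\cdot y_t\geq\sigma(\nu)-C\theta$. For $k\in K$ and all $\pi$, (\ref{taylor})
gives $(\nu+\pi)\cdot(k-x)\leq C|\pi|^2$. Optimizing in $\pi$, we find
$|k-x|^2\leq C\,\nu\cdot(x-k)$. Put $\Delta^2=\E|\xi-x|^2$. By (\ref{est}) with
$(y',z')=(x,0)$,
\begin{equation}\label{small}
\E\Big[\sup|y_u-x|^2+\int|z_u|^2du\Big]\leq C(\Delta^2+\theta^2).
\end{equation}
Hence $\Delta^2\leq C\,\E[\nu\cdot(x-\xi)]\leq C\theta+C\sqrt\theta\,\Delta$, and
both sides of (\ref{small}) are $O(\theta)$.

Put $\eta_u=\eta(z_u)$ and $p_r=\nu+\int_t^r\eta_u\,dW_u$. By It\^o's formula,
\[
\nu\cdot y_t=\E[p_{t+\theta}\cdot\xi]
-\E\int\big[p_u\cdot b(u,y_u,z_u,v_u)+\langle\eta_u,z_u\rangle\big]du .
\]
The first term is at most
$\E\sigma(p_{t+\theta})=\sigma(\nu)+\frac12\E\int\langle\eta_u,R\eta_u\rangle du
+o(\theta)$. In the second, replacing $p_u$ by $\nu$ and $y_u$ by $x$ costs
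$O(\theta^{3/2})$, by (\ref{small}) and the Cauchy--Schwarz inequality. Now
(\ref{key}) gives
$\nu\cdot y_t\leq\sigma(\nu)+\int V_b(u,x,\nu,R)\,du+o(\theta)$, and $V_b$ is
continuous.
\end{proof}

Every triple $(y,\nu,R)$ with positive radii occurs on an ellipsoid. So $V_b$ is
determined by the attainable sets. It is their outward normal speed as the initial
time recedes.

\begin{lemma}\label{verif}
Let $K_t\in\mathcal K$, $0\leq t\leq T$, have support functions $\phi(t,p)$ such
that $\phi,\partial_t\phi,D\phi,D^2\phi$ are continuous for $p\neq0$. If
\begin{equation}\label{pde}
-\partial_t\phi(t,\nu)=V_b\big(t,D\phi(t,\nu),\nu,D^2\phi(t,\nu)\big),
\qquad|\nu|=1,
\end{equation}
then $K_s=\Ab_{s,t}K_t$ for $s\leq t$. If (\ref{pde}) holds with $\leq$, then
$K_s\subset\Ab_{s,t}K_t$.
\end{lemma}

\begin{proof}
With $\leq$, Lemma \ref{speed} gives
$K_u\subset\Ab_{u,u+\theta}K_{u+\theta}+o(\theta)B$, uniformly in $u$. Divide
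$[s,t]$ into intervals of length $\theta$ and iterate with Lemma \ref{flow}. This
gives $K_s\subset\Ab_{s,t}K_t+o(1)B$. The opposite inequality gives the opposite
inclusion in the same way.
\end{proof}

The lemma applies to a classical flow only while its radii stay finite. Some such
restriction is needed, since attainable sets are convex, whereas flows with speed
$H^{-\alpha}$, $\alpha>1$, can lose convexity \cite{KS}.

\section{Necessary and sufficient conditions for general laws}

Let $\mathcal J$ be the set of $(t,y,\nu,S)$ with $t\in[0,T]$, $y\in\R^n$,
$|\nu|=1$, and $S$ symmetric and positive definite on $\nu^\perp$. Operators on
$\nu^\perp$ are extended by zero on $\nu$.

\begin{definition}
An expanding parabolic law is a smooth function $F>0$ on $\mathcal J$ whose
gradient $\partial_SF$ is negative definite on $\nu^\perp$. A system realizes $F$
on $\mathcal Q\subset\mathcal J$ if $V_b(t,y,\nu,S^{-1})=F(t,y,\nu,S)$ on
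$\mathcal Q$.
\end{definition}

For an $n\times m$ matrix $z$ of rank $m$, let $N(z)$ be the unit vector orthogonal
to its columns such that $\det(z,N(z))>0$.

\begin{theorem}\label{general}
(General laws.) Let $F$ be an expanding parabolic law, $d\geq1$ and
$j\in\{0,1,2\}$. The following are equivalent.
\begin{itemize}
\item[(a)] For every compact $\mathcal Q\subset\mathcal J$, some system with $d$
Brownian motions satisfying (A$j$) realizes $F$ on $\mathcal Q$.
\item[(b)] We have $d\geq n-1$, and for all $(t,y,\nu)$ the function
$S\mapsto F(t,y,\nu,S)$ is convex if $j=0$, is strictly convex if $j=1$, and has an
everywhere positive definite Hessian if $j=2$.
\end{itemize}
When they hold, $b$ can be taken independent of the control, and smooth if $j=2$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Fix $(t,y,\nu)$ and drop it from the notation. Choose
$\mathcal Q$ to contain a convex neighborhood of the forms under consideration. By
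(\ref{V2}), $F$ is there a maximum of affine functions, so it is convex. Let
$(a,z)$ be a maximizer at $S$. Then $S$ is a local minimum of
$S'\mapsto F(S')+\frac12\langle z,S'z\rangle$, whence
\begin{equation}\label{contact}
zz^\top=-2\,\partial_SF .
\end{equation}
The columns of $z$ therefore span $\nu^\perp$. Thus $d\geq m$, and $\Sigma z\neq0$
for every nonzero symmetric operator $\Sigma$ on $\nu^\perp$.

Let $\beta$ be the restriction of $-\nu\cdot b(\cdot,a)$ to tangential matrices. If
$b$ is differentiable in $z$, maximality gives $\nabla\beta(z)=Sz$. Suppose that $F$
is affine on the segment $[S-\Sigma,S+\Sigma]$. Its affine minorant
$S'\mapsto\beta(z)-\frac12\langle z,S'z\rangle$ agrees with it at the midpoint,
hence on the segment. So $(a,z)$ is also a maximizer at $S+\Sigma$. Then
$(S+\Sigma)z=\nabla\beta(z)=Sz$, and $\Sigma=0$. This proves strict convexity.

Under (A2) we have $\beta(z+w)\geq\beta(z)+\langle Sz,w\rangle-C|w|^2$. Using $z+w$
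in (\ref{V2}), we get for small $\varepsilon$
\[
F(S+\varepsilon\Sigma)\geq F(S)+\varepsilon\langle\partial_SF,\Sigma\rangle
-\varepsilon\langle\Sigma z,w\rangle-C|w|^2 .
\]
For $w=-\varepsilon\Sigma z/2C$, the last two terms add up to
$\varepsilon^2|\Sigma z|^2/4C$. So the Hessian is positive definite.

\emph{Sufficiency.} We may take $d=m$, because columns of $z$ on which $b$ does not
depend do not change (\ref{V2}). Choose $\rho$ such that all the principal
curvatures occurring in $\mathcal Q$ lie in $(1/\rho,\rho)$. For $z$ of rank $m$,
the columns of $O=z(z^\top z)^{-1/2}$ are an orthonormal basis of $N(z)^\perp$. Put
\[
f(t,y,z)=\min_{\Sigma}\Big\{F\big(t,y,N(z),O\Sigma O^\top\big)
+\tfrac12\langle z,O\Sigma O^\top z\rangle\Big\},
\]
where $\Sigma$ ranges over the symmetric $m\times m$ matrices with
$\rho^{-1}I\leq\Sigma\leq\rho I$. The function $f$ is positive and locally
Lipschitz.

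For each $(t,y,\nu,S)\in\mathcal Q$, equation (\ref{contact}) has a solution $z$
with $N(z)=\nu$, after changing the sign of a column if necessary. Let $Z$ be the
set of all the triples $(t,y,z)$ so obtained. It is compact, and its matrices have
rank $m$. At such a triple, $\Sigma=O^\top SO$ is an interior critical point of the
convex function being minimized. Hence
\begin{equation}\label{touch}
f(t,y,z)=F(t,y,\nu,S)+\tfrac12\langle z,Sz\rangle .
\end{equation}
If $j=1$, the minimizer is always unique, so $f$ is $C^1$ by Danskin's theorem. If
$j=2$, the implicit function theorem shows that $f$ is smooth near $Z$.

Let $\chi(t,y,z)\in[0,1]$ be smooth, equal to $1$ on $Z$, and supported in a small
compact neighborhood of $Z$. Then
\[
b(t,y,z)=-\chi(t,y,z)\,f(t,y,z)\,N(z),
\]
extended by zero, satisfies (A$j$). Let $(t,y,\nu,S)\in\mathcal Q$ and let $z$ be
tangential. If $z$ has rank less than $m$, or if $N(z)=-\nu$, then
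$-\nu\cdot b\leq0$. If $N(z)=\nu$, then
$-\nu\cdot b\leq f\leq F+\frac12\langle z,Sz\rangle$. So $V_b\leq F$ on $\mathcal Q$,
and (\ref{touch}) gives equality.
\end{proof}

\begin{corollary}
Let $F$ be an expanding parabolic law that is convex in $S$. Let
$(K_t)_{0\leq t\leq T}$ be a smooth family of bodies with positive principal
curvatures which moves outward with speed $F$ as $t$ decreases. Then there is a
bounded Lipschitz coefficient, without control and with $d=n-1$, such that
$\Ab_{t,T}K_T=K_t$ for all $t$.
\end{corollary}

\begin{proof}
The points of $\mathcal J$ visited by the family form a compact set. Apply Theorem
\ref{general} and Lemma \ref{verif}.
\end{proof}

\begin{remark}
Let $n\geq3$ and $\alpha>0$. On compact ranges, the law $(\det S)^{-\alpha}$, times
any smooth positive function of $(t,y,\nu)$, is realized by smooth systems. The law
$H^{-\alpha}$ is realized by Lipschitz systems but not by differentiable ones. The
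expanding parabolic law $1/|S|$ is not convex, so backward systems do not realize
it.
\end{remark}

\section{Necessary and sufficient conditions for isotropic laws}

We now ask for one system that works for all convex sets, and we allow degenerate
and nonsmooth laws.

\begin{definition}
An isotropic law is a continuous symmetric function $\Phi$ on $[0,\infty)^m$. A
system realizes $\Phi$ if $V_b(t,y,\nu,R)=\Phi(r_1,\dots,r_m)$ for all
$(t,y,\nu,R)$, where the $r_i$ are the eigenvalues of $R$ on $\nu^\perp$.
\end{definition}

For example, if $b=b(z,a)$ and $b(Qz,U)=Q\,b(z,U)$ for all orthogonal $Q$, then $b$
realizes an isotropic law. We consider the following conditions, where
$\delta\geq0$.
\begin{itemize}
\item[(i)] $\Phi$ is nonnegative and nondecreasing in each variable.
\item[(ii)] $\Phi$ depends only on the $d$ largest radii. (This is void if
$d\geq m$.)
\item[(iii)$_\delta$] On $(0,\infty)^m$, $\Phi$ is a convex function of the
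variables $k_i=1/(r_i+\delta)$.
\item[(iv)] $\Phi(r_1+\varepsilon,\dots,r_m+\varepsilon)
\leq\Phi(r)+\varepsilon L^2/2$ for all $r$ and $\varepsilon>0$.
\end{itemize}
The $k_i$ are the principal curvatures of the outer parallel hypersurface at
distance $\delta$.

\subsection{Preliminary results}

For $z\in\R^{n\times d}$, let $s_1(z)\geq\dots\geq s_m(z)$ be the square roots of
the $m$ largest eigenvalues of $zz^\top$. We use two classical facts \cite{HJ}. The
first is the trace inequality: if $z$ is tangential and $R$ has radii
$r_1\geq\dots\geq r_m>0$, then
\begin{equation}\label{trace}
\langle z,R^{-1}z\rangle\geq\sum s_i(z)^2/r_i,
\end{equation}
with equality for some $R$ having these radii. The second is Mirsky's inequality
$\sum(s_i(w)-s_i(z))^2\leq|w-z|^2$. With the Cauchy--Schwarz inequality it gives,
for all positive $r_i$ and $\varepsilon$,
\begin{equation}\label{mirsky}
\sum\frac{s_i(w)^2}{r_i+\varepsilon}
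\leq\sum\frac{s_i(z)^2}{r_i}+\frac{|w-z|^2}{\varepsilon}.
\end{equation}
Define
\[
\psi_\delta(w)=\inf_{r\in(0,\infty)^m}
\Big\{\Phi(r)+\frac12\sum_{i=1}^m\frac{s_i(w)^2}{r_i+\delta}\Big\}.
\]

\begin{lemma}\label{dual}
Assume (i), (ii) and (iii)$_\delta$. If $(\nu,R)$ has radii $r_1>\dots>r_m>0$, there
is a tangential $w$ such that
\[
\psi_\delta(w)=\Phi(r)+\tfrac12\langle w,(R+\delta I)^{-1}w\rangle,
\]
the inverse being taken on $\nu^\perp$.
\end{lemma}

\begin{proof}
As a function of $k$, $\Phi$ is convex and nonincreasing. At the point
corresponding to $r$, it has a subgradient of the form
$-\frac12(\lambda_1^2,\dots,\lambda_m^2)$ with $\lambda_i\geq0$. By (ii),
$\lambda_i=0$ for $i>d$. Let $e_i$ be a unit eigenvector of $R$ for $r_i$. Let $w$
have the columns $\lambda_ie_i$ for $i\leq\min(d,m)$, and zero columns otherwise.
The $s_i(w)$ are the $\lambda_i$ up to order, and the order does not affect the
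infimum because $\Phi$ is symmetric. The subgradient inequality says that
$r'\mapsto\Phi(r')+\frac12\sum\lambda_i^2/(r'_i+\delta)$ is minimal at $r$.
\end{proof}

\subsection{Lipschitz coefficients}

\begin{theorem}\label{lip}
(Isotropic laws of Lipschitz systems.) Let $d\geq1$ and $L\geq0$. An isotropic law
is realized by a system with $d$ Brownian motions that satisfies (A0) with the
constant $L$ if and only if (i), (ii), (iii)$_0$ and (iv) hold.
\end{theorem}

\begin{proof}
\emph{Necessity.} Fix $(t,y,\nu)$ and put $f(z)=\max_a(-\nu\cdot b(t,y,z,a))$ for
tangential $z$. For positive radii, (\ref{V2}) reads
\begin{equation}\label{leg}
\Phi(r)=\max_z\big\{f(z)-\tfrac12\langle z,R^{-1}z\rangle\big\}.
\end{equation}
Taking $R$ diagonal in a fixed basis, we see that $\Phi$ is nondecreasing and
satisfies (iii)$_0$. Formula (\ref{V1}) with $R=0$ and the normals $\pm\nu$ gives
$\Phi(0)\geq|\nu\cdot b(t,y,0,a)|$. This proves (i).

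Identity (\ref{leg}) holds for every $R$ with radii $r_1\geq\dots\geq r_m$.
Maximizing over these $R$ and using (\ref{trace}), we get
$\Phi(r)=\sup_z\{f(z)-\frac12\sum s_i(z)^2/r_i\}$. Since $s_i(z)=0$ for $i>d$, this
proves (ii).

Let $P$ be the projection on $\nu^\perp$. When $R$ is replaced by
$R+\varepsilon P$, the expression in (\ref{V1}) increases by at most
$\varepsilon L|P\eta|-\frac\varepsilon2|P\eta|^2\leq\varepsilon L^2/2$. This proves
(iv).

\emph{Sufficiency.} By (i), $\psi_0\geq0$. By (iv) and (\ref{mirsky}),
\[
\psi_0(w)\leq\psi_0(z)+\frac{\varepsilon L^2}2+\frac{|w-z|^2}{2\varepsilon}
\qquad\text{for all }\varepsilon>0 .
\]
So $\psi_0$ is $L$-Lipschitz. Let $U$ be the unit sphere of $\R^n$, and put
\[
b(z,a)=\psi_0(z)\,a .
\]
Then $V_b=\max_z\{\psi_0(z)-\frac12\langle z,R^{-1}z\rangle\}$, over tangential $z$.
This is at most $\Phi(r)$ by (\ref{trace}). Lemma \ref{dual} gives equality when the
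radii are positive and distinct, and continuity gives it in general.
\end{proof}

For instance, the reciprocal of the sum of the $k$ smallest principal curvatures,
$1\leq k\leq m$, is realized if and only if $d\geq k$ and $L\geq\sqrt2$.

\subsection{Coefficients of the relaxed model}

If a system realizes $\Phi$ and $\Phi(0)=0$, then $b(t,y,0,a)=0$, and a deterministic
terminal value can only attain itself. The next theorem leaves this case aside.

\begin{theorem}\label{smooth}
(Isotropic laws under (A2).) Let $\Phi$ be an isotropic law with $\Phi(0)\neq0$. It
is realized by a system with $d$ Brownian motions that satisfies (A2) if and only if
it is bounded and satisfies (i), (ii) and (iii)$_\delta$ for some $\delta>0$.
\end{theorem}

\begin{proof}
\emph{Necessity.} We already have (i) and (ii), and $\Phi\leq\sup|b|$. Let $1/\delta$
be a Lipschitz constant of $b_z$ in $z$. With $f$ as in (\ref{leg}), the function
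$f(z)+|z|^2/2\delta$ is convex, hence a supremum of affine functions. Equivalently,
$f(z)=\sup_w\{c(w)-|z-w|^2/2\delta\}$ for some function $c$ of tangential $w$. Now
\begin{equation}\label{infconv}
\min_{z^\top\nu=0}\Big\{\frac{|z-w|^2}{\delta}+\langle z,R^{-1}z\rangle\Big\}
=\langle w,(R+\delta I)^{-1}w\rangle .
\end{equation}
So $\Phi(r)=\sup_w\{c(w)-\frac12\langle w,(R+\delta I)^{-1}w\rangle\}$. Taking $R$
diagonal in a fixed basis gives (iii)$_\delta$.

\emph{Sufficiency.} We have $0<\Phi(0)\leq\psi_\delta\leq\sup\Phi$, and $\psi_\delta$
is continuous because $\delta>0$. Choose a smooth function $\chi$ on $\R$ with
$0\leq\chi(u)\leq\max(u,0)$ and $\chi(u)=u$ for $u\geq\Phi(0)$. The control is a pair
$(a,w)$, where $|a|=1$ and $w\in\R^{n\times d}\cup\{\infty\}$. Thus $U$ is a product
of two spheres. Put
\[
b\big(z,(a,w)\big)=\chi\Big(\psi_\delta(w)-\frac{|z-w|^2}{2\delta}\Big)\,a,
\qquad b\big(z,(a,\infty)\big)=0 .
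\]
This vanishes unless $|z-w|^2\leq2\delta\sup\Phi$. Hence $b$ and each of its
$z$-derivatives are bounded and jointly continuous, also at $w=\infty$. So (A2)
holds.

Let $R$ have positive radii and let $z$ be tangential. By (\ref{mirsky}) with
$\varepsilon=\delta$ and by (\ref{trace}),
\begin{equation}\label{bump}
\psi_\delta(w)-\frac{|z-w|^2}{2\delta}
\leq\Phi(r)+\tfrac12\langle z,R^{-1}z\rangle\qquad\text{for all }w .
\end{equation}
The right side is positive, so $V_b\leq\Phi(r)$. If the radii are distinct, take $w$
from Lemma \ref{dual} and let $z$ be the minimizer in (\ref{infconv}). Then
(\ref{bump}) is an equality. Both sides are at least $\Phi(0)$, where $\chi$ is the
identity, so $V_b=\Phi(r)$. Continuity finishes the proof.
\end{proof}

\section{Applications}

\subsection{Inverse mean curvature flow}

We use the following theorem of Urbas \cite{U}; see also Gerhardt \cite{G}. Let
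$\partial K$ be smooth with positive principal curvatures. Then the flow with outward
speed $1/H$ starting from $\partial K$ exists for all $\tau\geq0$, is smooth, and
keeps positive curvatures. The enclosed bodies $M_\tau$ are such that
$e^{-\tau/m}M_\tau$ converges to a ball centered at the origin. For $n=2$ these facts
follow from the linear equation $\partial_\tau\sigma=\sigma''+\sigma$. By the first
variation formula, the area of $\partial M_\tau$ is $e^\tau$ times that of
$\partial K$.

\begin{theorem}\label{imcf}
(Inverse mean curvature flow.) Let $d=n-1$, and consider the equation without control
\begin{equation}\label{imcfbsde}
dy_t=-\sqrt2\,s_m(z_t)\,N(z_t)\,dt+z_t\,dW_t,\qquad y_T=\xi,
\end{equation}
where the drift is zero if $s_m(z_t)=0$. Its coefficient is Lipschitz and realizes
the law $1/H$. Moreover:
\begin{enumerate}
\item If $\partial K$ is smooth with positive principal curvatures, then
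$\A_{0,T}K=M_T$. No closure is needed.
\item For every $K\in\mathcal K$, the set $\Ab_{0,T}K$ is the limit of the flows at
time $T$ of any sequence of such bodies converging to $K$. If $K$ has interior
points, then $e^{-T/m}\Ab_{0,T}K$ converges, as $T\to\infty$, to the centered ball
with the same surface area as $K$.
\item No system with $d<n-1$ realizes $1/H$. If $n\geq3$, neither does any system
whose coefficient is differentiable in $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $s_m$ is $1$-Lipschitz. Along a path of matrices of rank $m$ we have
$z^\top\dot N=-\dot z^\top N$, with $\dot N$ in the range of $z$. So
$s_m(z)|\dot N|\leq|\dot z|$, and $s_mN$ is $2$-Lipschitz on segments of such
matrices. If the segment $[z,z']$ contains a matrix of lower rank, then
$s_m(z)+s_m(z')\leq|z-z'|$. Hence the coefficient is Lipschitz.

For tangential $z$ with $s=s_m(z)$, the expression in (\ref{V2}) is at most
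$\sqrt2\,s-\frac12s^2H\leq1/H$. Equality holds for $z=\sqrt2\,O/H$, where $O$ has
orthonormal columns and $N(O)=\nu$. So $V_b=1/H$, with the value $0$ when a radius
vanishes.

1. Lemma \ref{verif} with $K_t=M_{T-t}$ gives $\Ab_{0,T}K=M_T$. Interior points are
attained by Lemma \ref{convex}. To attain $y_0\in\partial M_T$, we run a diffusion on
the moving boundary, in the manner of \cite{ST}. Let $u=\tau$ on $\partial M_\tau$.
This function is smooth outside the interior of $K$, and we extend it smoothly a
little across $\partial K$. Put $H=|\nabla u|$ and $\nu=\nabla u/H$. On each
$\partial M_\tau$ these are the mean curvature and the normal, and the trace of $D^2u$
on $\nu^\perp$ is $H^2$. Choose $O_0$ with orthonormal columns and $N(O_0)=\nu(y_0)$.
With $\nu_t=\nu(y_t)$ and $Q_0=I$, consider
\[
dy_t=\frac{\sqrt2}{H(y_t)}\,Q_tO_0\,dW_t-\frac{2\nu_t}{H(y_t)}\,dt,\qquad
dQ_t=\big((\circ d\nu_t)\,\nu_t^\top-\nu_t\,(\circ d\nu_t)^\top\big)Q_t,
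\]
where $\circ$ denotes the Stratonovich differential. In It\^o form this system has
smooth coefficients, so it has a local strong solution. The matrix $Q_t$ is a
rotation. Also $\nu_t=Q_t\nu_0$, since both sides solve the same linear equation. So
$N(Q_tO_0)=\nu_t$. Until $y$ reaches $\partial K$, It\^o's formula gives
$du(y_t)=(-2+1)\,dt$. Hence $y_t\in\partial M_{T-t}$, the solution exists on $[0,T]$,
and $\xi=y_T$ belongs to $\partial K$. The process $z_t=\sqrt2\,Q_tO_0/H(y_t)$ is
bounded, and $(y,z)$ solves (\ref{imcfbsde}).

2. The first statement follows from Lemma \ref{flow}. For smooth $K$, the second
follows from the facts recalled above. A general $K$ with interior points lies between
two smooth bodies with positive curvatures whose areas are arbitrarily close, and
$\Ab_{0,T}$ preserves inclusion.

3. This follows from the necessity part of the proof of Theorem \ref{general}, where
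strict convexity was derived from differentiability in $z$ alone. For $n\geq3$, the
function $1/H$ is constant on segments of constant trace.
\end{proof}

\begin{remark}
A system satisfying (A2) can produce the flow up to a parallel displacement. Let
$\delta>0$ be smaller than all the radii, and $\varepsilon>0$ smaller than all the
mean curvatures, of $\partial M_\tau$ for $\tau\leq T$. Let $\gamma(x)=1/x$ for
$x\geq\varepsilon$, continued by its tangent line on $[0,\varepsilon]$. Theorem
\ref{smooth} applies to $\Phi(r)=\gamma(\sum1/(r_i+\delta))$. For the resulting system,
Lemma \ref{verif} with $\phi(t,p)=\sigma_{M_{T-t}}(p)-\delta|p|$ gives
$\Ab_{0,T}K'+\delta B=M_T$, where $K'+\delta B=K$.
\end{remark}

\subsection{An isoperimetric inequality}

Suppose that a system realizes an isotropic law $\Phi$, and put
$\varphi(\rho)=\Phi(\rho,\dots,\rho)$. By Theorem \ref{lip}, $\varphi$ is nonnegative,
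nondecreasing and Lipschitz, and $k\mapsto\varphi(1/k)$ is convex. By Lemma
\ref{verif}, balls remain balls, and their radius solves $\rho'=\varphi(\rho)$ as a
function of the horizon. Averaging over the permutations of the curvatures and using
(iii)$_0$, we obtain for positive radii
\begin{equation}\label{jensen}
\Phi(r)\geq\varphi(m/H).
\end{equation}
So, among the realizable isotropic laws with a given action on balls, the slowest is a
function of the mean curvature.

We need three facts about a convex body $M$ with interior points and surface area $A$;
see \cite{Sc}. First, by Alexandrov's theorem, $\partial M$ has a second order
expansion at almost every point $x$, with a second fundamental form $S_x\geq0$.
Second, the integral of $k(x)=\tr S_x/m$ is at most $nW_2(M)$, where $W_2$ is the
second quermassintegral. This is because $k$ is the density of the absolutely
continuous part of the mean curvature measure. For $n=2$ the bound is $2\pi$. Third,
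Minkowski's quadratic inequality $W_0W_2\leq W_1^2$ holds, where $W_0=\vol M$ and
$nW_1=A$. Hence
\begin{equation}\label{mink}
\frac1A\int_{\partial M}k\,d\mathcal H^m\leq\frac{A}{n\vol M}.
\end{equation}

\begin{lemma}\label{volume}
Let a system realize an isotropic law, let $M\in\mathcal K$ have interior points, and
let $t\in(0,T]$. If $\varrho>0$ is such that the mean value of $k$ on $\partial M$ is at
most $1/\varrho$, then
\[
\liminf_{\theta\downarrow0}\frac{\vol\Ab_{t-\theta,t}M-\vol M}{\theta}
\geq A\,\varphi(\varrho).
\]
\end{lemma}

\begin{proof}
Put $M^\theta=\Ab_{t-\theta,t}M$. Since $\Phi(0)\geq0$, Lemma \ref{verif} applied to
single points shows that $M\subset M^\theta$. At a point $x\in\partial M$ with a unique
normal $\nu$, let $\ell_\theta(x)$ be the largest $\ell$ such that
$x+\ell\nu\in M^\theta$. The projection on $M$ is $1$-Lipschitz, so the coarea formula
for the distance to $M$ gives
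\begin{equation}\label{coarea}
\vol(M^\theta\setminus M)\geq\int_0^\infty\mathcal H^m\{\ell_\theta\geq s\}\,ds
=\int_{\partial M}\ell_\theta\,d\mathcal H^m .
\end{equation}

Fix $\varepsilon>0$ and a point $x$ at which $S_x$ exists. For small $\alpha>0$, the
body $M$ contains the ellipsoid
\[
E=\big\{x+w-u\nu:\ w\perp\nu,\ \
u\geq\tfrac12\,w\cdot(S_x+\varepsilon I)w+u^2/\alpha\big\},
\]
because $E$ shrinks to $x$ as $\alpha\to0$. Its second fundamental form at $x$ is
$S_x+\varepsilon I$. By Lemma \ref{speed}, the support function of
$\Ab_{t-\theta,t}E$ is $\sigma_E+\theta G+o(\theta)$, uniformly on the unit sphere, for
a continuous function $G\geq0$. By (\ref{jensen}),
$G(\nu)\geq\varphi(1/(k(x)+\varepsilon))$.

Let $0\leq\ell<G(\nu)$. For unit vectors $p$ near $\nu$, the difference $G(p)-\ell$ is
bounded below by a positive constant. For the other unit vectors, so is
$\sigma_E(p)-p\cdot x$. Hence
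$x+\theta\ell\nu\in\Ab_{t-\theta,t}E\subset M^\theta$ for small $\theta$. This shows
that
\[
\liminf_{\theta\downarrow0}\ell_\theta(x)/\theta
\geq\varphi\big(1/(k(x)+\varepsilon)\big).
\]
By (\ref{coarea}), Fatou's lemma and Jensen's inequality, the lower limit in the
statement is at least $A\,\varphi(1/(\varrho^{-1}+\varepsilon))$. Let
$\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{isop}
(Isoperimetric inequality for backward systems.) Let a system realize an isotropic
law. Assume that $n=2$, or that $\varphi(\rho)/\rho$ is nonincreasing on $(0,\infty)$.
Let $K\in\mathcal K$ have interior points, and let $K^*$ be a ball of the same volume.
Then
\[
\vol\A_{0,T}K\geq\vol\A_{0,T}K^*,
\]
and the same holds for relaxed controls. If $\varphi(\rho)/\rho$ is strictly decreasing
and $T>0$, equality holds only when $K$ is a ball.
\end{theorem}

\begin{proof}
By Lemma \ref{convex}, we may work with the closures. Let $\rho(\tau)$ be the radius of
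a ball with the same volume as $M=\Ab_{T-\tau,T}K$. It is continuous by Lemma
\ref{flow}, and positive because $M\supset K$. Denote by $D_+$ the lower right
derivative in $\tau$.

By (\ref{mink}), Lemma \ref{volume} applies with $\varrho=n\vol M/A$. The classical
isoperimetric inequality says that $\varrho\leq\rho$, with equality only for balls. If
$\varphi(\rho)/\rho$ is nonincreasing, the flow property therefore gives
\begin{equation}\label{dini}
D_+\vol M\geq n\vol M\,\frac{\varphi(\varrho)}{\varrho}
\geq n\vol M\,\frac{\varphi(\rho)}{\rho}.
\end{equation}
If $n=2$, we can take $\varrho=A/2\pi\geq\rho$ instead, and we get
$D_+\vol M\geq2\pi\rho\,\varphi(\rho)$ with no further assumption. In both cases
$D_+\rho\geq\varphi(\rho)$ on $[0,T)$. Since $\varphi$ is Lipschitz, $\rho$ dominates the
solution $\rho^*$ of $\rho'=\varphi(\rho)$ with the same initial value. This solution is
the radius of $\Ab_{T-\tau,T}K^*$.

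If $\varphi(\rho)/\rho$ is strictly decreasing and $K$ is not a ball, the second
inequality in (\ref{dini}) is strict at $\tau=0$. Then $\rho>\rho^*$ for small $\tau>0$.
Distinct solutions of the differential equation never meet, so $\rho(T)>\rho^*(T)$.
\end{proof}

\begin{remark}
The assumptions can be checked on the coefficient. Let $b=b(z,a)$ satisfy
$b(Qz,U)=Q\,b(z,U)$ for all orthogonal $Q$, and
$b(\lambda z,U)\subset\lambda\operatorname{conv}b(z,U)$ for all $\lambda\geq1$. Replacing
$z$ by $\lambda z$ in (\ref{leg}) gives $\Phi(\lambda r)\leq\lambda\Phi(r)$, so Theorem
\ref{isop} applies. It also applies to the law $\Phi(r)=2-\frac1m\sum1/(r_i+1)$, which is
realized under (A2).
\end{remark}

\begin{remark}
For $n\geq3$ the assumption on $\varphi$ cannot be removed. The law $\max(1-H/m,0)$
satisfies the conditions of Theorem \ref{lip} with $d=m$ and $L^2=2m$. An ellipsoid with
semi-axes $1/m,\dots,1/m,\ell$, where $\ell\geq1$, has $H\geq m$ everywhere, so it does
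not move. For large $\ell$, the ball of the same volume has radius greater than $1$, and
it grows.
\end{remark}

\end{document}
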